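\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\ind}[1]{[\![\,#1\,]\!]}
\DeclareMathOperator{\sign}{sign}
\def\Rbb{\mathbb{R}}
\def\Ebb{\mathbb{E}}
\def\Xcal{\mathcal{X}}
\def\Ecal{\mathcal{E}}
\def\Gcal{\mathcal{G}}
\def\Hcal{\mathcal{H}}
\def\Rcal{\mathcal{R}}
\def\Ucal{\mathcal{U}}
\def\hR{\widehat{\mathcal{R}}}
\def\hf{\widehat{f}}
\def\hg{\widehat{g}}
\def\hb{\widehat{b}}
\def\hrho{\widehat{\rho}}
\def\eps{\varepsilon}

\begin{document}
\title{A Short Proof of Bayes Risk Consistency for\\ Classification with Uncertainty Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary classifier can be learned by minimizing a convex loss, or by separating two
uncertainty sets built from the training samples. Kanamori, Takeda and Suzuki related these
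approaches by convex conjugacy and proved that the resulting kernel method is Bayes risk
consistent. The method learns a margin parameter together with the decision function, and
their proof has to control this parameter on a range that grows with the sample size.
In this paper, we give a shorter, self-contained proof. Rescaling and clipping a decision
function do not change its predictions, and these two operations reduce the analysis to a
fixed bounded range. The proof uses no covering numbers, optimality conditions or calibration
functions. It also gives more. The label noise assumption and the uniform calibration
assumption are unnecessary, and for $m$ samples any regularization radius
$\lambda\to\infty$ with $\lambda=o(\sqrt m)$ is admissible, for every loss and kernel
covered by the original theorem.
\end{abstract}

\section{Introduction}
A binary classification method turns labeled samples into a real-valued decision function,
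whose sign serves as the predicted label. The method is called Bayes risk consistent if its
error rate approaches the smallest possible one as the sample size grows.

For methods that minimize a fixed convex loss, consistency is well understood; see
\cite{Zhang04,Steinwart05,BJM06}. A second family of methods assigns a convex
\emph{uncertainty set} to each label and separates the two sets with maximum margin.
The standard example is $\nu$-SVM, whose uncertainty sets are reduced convex hulls
\cite{SSWB00,BB00}.

Kanamori, Takeda and Suzuki \cite{KTS12,KTS13} connected the two families. When the
uncertainty sets are defined by the conjugate of a loss $\ell$, separating them is dual to
minimizing the empirical mean of $-2\rho+\ell(\rho-y(f(x)+b))$ over a function $f$, a bias
$b$ and a margin parameter $\rho$. Their main result \cite[Theorems 2 and 3]{KTS12} is the
consistency of the kernel version. Its proof derives bounds on $b$ and $\rho$ from optimality
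conditions, and establishes uniform convergence on the resulting growing set by covering
numbers. It then applies the $\psi$-transform of \cite{BJM06} to the loss
$\ell(\rho-\cdot)$. Since $\rho$ is random, a lower bound on this transform uniform in
$\rho$ is assumed, and two further lemmas serve to verify that assumption.

Our aim is to prove the same result more simply. The argument rests on three observations.
\begin{enumerate}
\item Clipping the decision function at a large fixed level keeps its sign and hardly
increases the loss. After clipping, the size of the bias is irrelevant, and for bounded
$\rho$ the Lipschitz constant of the loss does not depend on the sample size.
\item If the estimated $\rho$ exceeds a large constant $B$, we shrink the solution toward the
origin until $\rho=B$. Convexity and Markov's inequality then show that its error rate is
already small. So only bounded $\rho$ matters.
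\item A decision function with excess error can be improved by giving it a small value of the
correct sign wherever its sign is wrong. This needs the derivative of $\ell$ at a single point.
\end{enumerate}

The individual tools are not new. Clipping was used for SVM by Chen et al.~\cite{CWYZ04}.
Closest to our use of it is the consistency proof for AdaBoost by Bartlett and Traskin
\cite{BT07}, which combines clipping with symmetrization and contraction for a fixed loss.
The Rademacher bound for a kernel ball is from \cite{BM02}. Lee, Park and Shin \cite{LPS20}
applied contraction jointly to a bounded function class and a scalar such as $\rho$.
Shrinking along a segment is a familiar device in convex $M$-estimation. The third
observation is an integrated form of the argument in \cite{BJM06} that a convex margin loss
with negative derivative at zero is calibrated. What we add is the combination, in
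particular the treatment of $\rho$ in Lemmas \ref{lem:margin} and \ref{lem:calibration}.

Sections \ref{sec:prelim} and \ref{sec:algorithm} recall the setting and the algorithm.
Section \ref{sec:properties} states the results, of which Theorem \ref{thm:bayes} is the main
one, and checks that they contain those of \cite{KTS12}. Section \ref{sec:conclusion}
concludes, and the Appendix contains all proofs. No result of \cite{KTS12} is used in them.

We fix some notation. We write $\ind{A}$ for the indicator of $A$, and $L_0$ for the
real-valued measurable functions on the input space. Clipping at level $M>0$ is
$[u]_M=\max\{-M,\min\{u,M\}\}$, and $\sign(0)=+1$. An event holds \emph{with high
probability} if its probability tends to one as $m\to\infty$. Statements of \cite{KTS12} are
numbered as in the arXiv version.

\section{Preliminaries}\label{sec:prelim}
Let $T_1=\{(x_i,y_i):i=1,\ldots,m\}$ be an i.i.d.\ sample from a distribution $P$ on
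$\Xcal\times\{+1,-1\}$. Both labels are assumed to have positive probability, since otherwise
problem \eqref{eq:primal} below is unbounded and defines no estimator. Let $\Hcal$ be the
reproducing kernel Hilbert space of a kernel $k$ on $\Xcal$.

\subsection{Learning with loss functions}
The error rate of $g\in L_0$ and the Bayes risk are
\[
\Ecal(g)=P(yg(x)\le0),\qquad \Ecal^*=\inf_{g\in L_0}\Ecal(g).
\]
A zero of $g$ counts as an error for both labels, so $\Ecal(\sign g)\le\Ecal(g)$.
For a loss $\ell:\Rbb\to[0,\infty)$ and $\rho\in\Rbb$, put
\[
\Rcal(g,\rho)=-2\rho+\Ebb[\ell(\rho-yg(x))],\qquad
\hR(g,\rho)=-2\rho+\frac1m\sum_{i=1}^m\ell(\rho-y_ig(x_i)).
\]
Let $\Rcal^*$ be the infimum of $\Rcal$ over $L_0\times\Rbb$. We have
$\Rcal^*\le\Rcal(0,0)=\ell(0)$, and we allow $\Rcal^*=-\infty$.
Given a radius $\lambda=\lambda_m>0$, the learning problem is
\begin{equation}\label{eq:primal}
\min\{\hR(f+b,\rho):\ f\in\Hcal,\ \|f\|_\Hcal\le\lambda,\ b,\rho\in\Rbb\}.
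\end{equation}

\subsection{Learning with uncertainty sets}
Let $M_p$ and $M_n$ index the positive and the negative samples of $T_1$, and let
$\ell^*(a)=\sup_z\{az-\ell(z)\}$. For $o\in\{p,n\}$, the uncertainty set of size $c$ is
\[
\Ucal_o[c]=\Big\{\sum_{i\in M_o}\alpha_ik(\cdot,x_i):\ \alpha_i\ge0,\
\sum_{i\in M_o}\alpha_i=1,\ \frac1m\sum_{i\in M_o}\ell^*(m\alpha_i)\le c\Big\}.
\]
As found in \cite{KTS12}, the dual of \eqref{eq:primal} is the minimum distance problem
\begin{equation}\label{eq:dual}
\min\{c_p+c_n+\lambda\|f_p-f_n\|_\Hcal:\ f_p\in\Ucal_p[c_p],\ f_n\in\Ucal_n[c_n],\
c_p,c_n\in\Rbb\}.
\end{equation}

\section{Kernel-based Learning Algorithm}\label{sec:algorithm}
Let $T_2$ be a second i.i.d.\ sample from $P$, of size $m_2$ and independent of $T_1$, and let
$\widehat\Ecal_{T_2}$ be the empirical version of $\Ecal$ on it. The estimator in
\cite[Theorems 2 and 3]{KTS12} is the following.
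\begin{description}
\item[Step 1.] Take any optimal solution $(\hf,\hb,\hrho)$ of \eqref{eq:primal}, and write
$\hg=\hf+\hb$.
\item[Step 2.] Take any minimizer $\widetilde b$ of $b\mapsto\widehat\Ecal_{T_2}(\hf+b)$.
\item[Output.] The decision function $\hf+\widetilde b$.
\end{description}
The choices are understood to be measurable. On the event that $T_1$ contains only one label,
whose probability tends to zero, the result of Step 1 is arbitrary.
Lemma \ref{lem:existence} shows how $\hf$ is recovered from \eqref{eq:dual}.

\section{Statistical Properties of the Algorithm}\label{sec:properties}

\subsection{Definitions and assumptions}

\begin{assumption}[universal kernel]\label{as:kernel}
$\Xcal$ is a compact metric space with its Borel $\sigma$-field, $k$ is continuous with
$\sqrt{k(x,x)}\le K$, and $\Hcal$ is dense in $C(\Xcal)$ in the supremum norm.
\end{assumption}

\begin{assumption}[superlinear convex loss]\label{as:loss}
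$\ell$ is non-negative, non-decreasing and convex, and $\ell(z)/z\to\infty$ as $z\to\infty$.
\end{assumption}

\begin{assumption}[positive derivative]\label{as:derivative}
At every $z\ge-\ell(0)/2$, the derivative $\ell'(z)$ exists and is positive.
\end{assumption}

Assumptions \ref{as:kernel} and \ref{as:loss} are in force from now on. In particular
$\|f\|_\infty\le K\|f\|_\Hcal$. Assumption \ref{as:derivative} is needed only in
Section \ref{sec:bayes}.

Three elementary inequalities are used repeatedly. Comparison with the origin, as in
\cite{KTS12}, gives
\begin{equation}\label{eq:origin}
-2\hrho\le\hR(\hg,\hrho)\le\hR(0,0)=\ell(0).
\end{equation}
Each error costs at least $\ell(\rho)$, so
\begin{equation}\label{eq:markov}
-2\rho+\Ecal(g)\,\ell(\rho)\le\Rcal(g,\rho).
\end{equation}
Finally, let $\tau(z)=\ell(z)-\inf\ell$, which decreases to $0$ as $z\to-\infty$. Then
\begin{equation}\label{eq:clip}
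\ell(\rho-y[u]_M)\le\ell(\rho-yu)+\tau(\rho-M).
\end{equation}
Indeed, if $yu\le M$, then $y[u]_M\ge yu$; otherwise the left-hand side equals $\ell(\rho-M)$.

The first lemma shows that the algorithm is well defined and ties it to the uncertainty sets.
Beyond that, it plays no part in the proof of Theorem \ref{thm:bayes}. It is proved in
Appendix \ref{app:existence}.

\begin{lemma}\label{lem:existence}
Suppose that each label makes up a fraction at least $q>0$ of $T_1$.
\begin{enumerate}
\item Problem \eqref{eq:primal} has an optimal solution. For every $C>K$, all optimal
solutions satisfy $|\hb|\le C\lambda$ once $\lambda$ exceeds a threshold depending only on
$C,K,q,\ell$.
\item Problem \eqref{eq:dual} has an optimal solution, and any optimal solutions of the two
problems satisfy $\langle\hf,\hf_p-\hf_n\rangle_\Hcal=\lambda\|\hf_p-\hf_n\|_\Hcal$.
Hence $\hf=\lambda(\hf_p-\hf_n)/\|\hf_p-\hf_n\|_\Hcal$ whenever $\hf_p\ne\hf_n$.
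\end{enumerate}
\end{lemma}

The pseudocode in \cite{KTS12} returns $\hf=0$ when $\hf_p=\hf_n$, whereas the theorems there
concern solutions of \eqref{eq:primal}. We follow the theorems. The next example shows that
this is necessary.

\begin{example}
Let $x$ be uniform on $\Xcal=\{+1,-1\}$, $P(y=x\mid x)=3/4$, $k(x,x')=\ind{x=x'}$,
$\ell(z)=e^z$ and $\lambda\to\infty$. Let $n_{x,y}$ count the pairs $(x,y)$ in $T_1$. When all
four counts are positive, the unconstrained minimum of $\hR$ is attained with
$g(x)=\frac12\log(n_{x,+1}/n_{x,-1})$, which converges to $\frac x2\log3$. With high
probability, \eqref{eq:primal} therefore has a solution with $\|\hf\|_\Hcal<\lambda$, and
Lemma \ref{lem:existence} forces $\hf_p=\hf_n$. Returning $\hf=0$ then gives an error rate of
at least $1/2$, although $\Ecal^*=1/4$.
\end{example}

\subsection{Convergence to Optimal Expected Loss}\label{sec:loss}
The three lemmas of this section are proved in Appendix \ref{app:lemmas}. The first bounds the
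optimal value of \eqref{eq:primal}.

\begin{lemma}\label{lem:value}
If $\lambda\to\infty$ and $r>\Rcal^*$, then $\hR(\hg,\hrho)<r$ with high probability.
\end{lemma}

The second passes from the empirical loss of a function to the expected loss of its clipped
version. Let $\Gcal=\{f+b:\|f\|_\Hcal\le\lambda,\ b\in\Rbb\}$, with no restriction on the bias.

\begin{lemma}\label{lem:transfer}
Let $B,M>0$, and let $\kappa$ be a Lipschitz constant of $\ell$ on $(-\infty,B+M]$. There is a
random variable $Z\ge0$ with $\Ebb[Z]\le2\kappa(B+M+2K\lambda)/\sqrt m$ such that
\[
\Rcal([g]_M,\rho)\le\hR(g,\rho)+\tau(B-M)+Z\qquad\text{for all }g\in\Gcal,\ |\rho|\le B .
\]
\end{lemma}

By Assumption \ref{as:loss}, one may take $\kappa=\ell(B+M+t)/t$ for any $t>0$.
Suppose that $\lambda=o(\sqrt m)$. Given $B,\delta>0$, fix $M$ with $\tau(B-M)\le\delta/2$.
Then $\Ebb[Z]\to0$, so with high probability
\begin{equation}\label{eq:transfer}
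\Rcal([g]_M,\rho)\le\hR(g,\rho)+\delta\qquad\text{for all }g\in\Gcal,\ |\rho|\le B .
\end{equation}
The third lemma says that the restriction $|\rho|\le B$ is harmless.

\begin{lemma}\label{lem:margin}
Suppose that $\lambda=o(\sqrt m)$. For every $\eps>0$ there is a constant $B$ such that, with
high probability, $|\hrho|\le B$ or $\Ecal(\hg)\le\eps$.
\end{lemma}

These lemmas suffice for Section \ref{sec:bayes}. If $\lambda$ grows more slowly, they also
give convergence of the expected loss without clipping; see Appendix \ref{app:loss}.

\begin{theorem}\label{thm:loss}
Suppose that $\Ecal^*>0$ and $\lambda\to\infty$. Let $C>0$ be any constant such that
$|\hb|\le C\lambda$ with high probability. If $\ell((K+2C)\lambda)=o(\sqrt m)$, then
$\Rcal(\hg,\hrho)\to\Rcal^*$ in probability.
\end{theorem}

Every $C>K$ qualifies, by Lemma \ref{lem:existence} and the law of large numbers.

\subsection{Convergence to Bayes Risk}\label{sec:bayes}
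It remains to pass from the expected loss to the error rate. This step is deterministic.

\begin{lemma}\label{lem:calibration}
Under Assumption \ref{as:derivative}, for every $\eps>0$ there is a real number $r>\Rcal^*$
such that, for all $g\in L_0$ and $\rho\in\Rbb$,
\[
\Rcal(g,\rho)<r\quad\Longrightarrow\quad\Ecal(\sign g)\le\Ecal^*+\eps .
\]
\end{lemma}

We can now state the main theorem. Both proofs are in Appendix \ref{app:bayes}.

\begin{theorem}\label{thm:bayes}
Let Assumptions \ref{as:kernel}, \ref{as:loss} and \ref{as:derivative} hold, and suppose that
either
\begin{enumerate}
\item[(a)] $\lambda\to\infty$ and $\lambda=o(\sqrt m)$, or
\item[(b)] $\Rcal(\hg,\hrho)\to\Rcal^*$ in probability.
\end{enumerate}
Then $\Ecal(\hf+\widetilde b)\to\Ecal^*$ in probability as $m,m_2\to\infty$.
\end{theorem}

Let us check that this contains the original result. Assumption 1 of \cite{KTS12} is our
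Assumption \ref{as:kernel}. Their Assumption 2 says that $P(+1|x)\in(0,1)$ with positive
probability, that is, $\Ecal^*>0$. Their Assumption 3 gives our Assumption \ref{as:loss},
because subgradients tending to infinity force $\ell(z)/z\to\infty$. The first part of their
Assumption 4 is our Assumption \ref{as:derivative}. Its second part, the uniform lower bound
on the $\psi$-transform, is not needed. Thus Theorem \ref{thm:bayes}(b) contains
\cite[Theorem 3]{KTS12}.

In \cite[Theorem 2]{KTS12}, $C$ is a constant for which $|\hb|,|\hrho|\le C\lambda$ with high
probability. It is assumed that $\lambda\to\infty$ and that, for every $\eps>0$,
\[
2N_m\Big(\frac{18C\lambda(2+\kappa_m)}{\eps}\Big)^2
\exp\Big(-\frac{2m\eps^2}{9b_m^2}\Big)\to0,\qquad b_m=4C\lambda+\ell((K+2C)\lambda),
\]
where $N_m\ge1$ is a covering number and $\kappa_m\ge0$ is a Lipschitz constant. The factor in
front of the exponential is eventually at least one, so $b_m=o(\sqrt m)$. This gives both the
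growth condition of Theorem \ref{thm:loss} and condition (a). Hence Theorem \ref{thm:loss}
contains \cite[Theorem 2]{KTS12}, and Theorem \ref{thm:bayes}(a) yields consistency directly
under the original hypotheses.

\begin{example}
For the Gaussian kernel, \cite[Example 7]{KTS12} allows $\lambda=m^\alpha$ with
$0<\alpha<1/4$ when $\ell(z)=(\max\{1+z,0\})^2$, and $\lambda=(\log m)^\alpha$ with
$0<\alpha<1$ when $\ell(z)=e^z$. Theorem \ref{thm:loss} covers these choices for every
universal kernel. For Bayes risk consistency, Theorem \ref{thm:bayes} allows
$\lambda=m^\alpha$ with $0<\alpha<1/2$ for both losses.
\end{example}

\section{Conclusion}\label{sec:conclusion}
We reproved the consistency theorem of Kanamori, Takeda and Suzuki by analyzing a rescaled and
clipped version of the estimator, which makes the same predictions. A uniform bound on a fixed
range and a first-order perturbation then suffice, and the condition on the radius no longer
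involves the loss or the kernel. As in \cite{KTS12}, superlinear growth of the loss is
essential to the argument, so the hinge and logistic losses are not covered.

\appendix

\section{Proof of Lemma \ref{lem:existence}}\label{app:existence}
(1) Let $(f,b,\rho)$ be feasible with $\hR(f+b,\rho)\le\ell(0)$, so that $\rho\ge-\ell(0)/2$.
Put $w=\rho+|b|-K\lambda$. For each $N>0$, the number $c_N=\sup_z\{(N+2)z-q\ell(z)\}$ is
finite. Keeping only the samples with $y_ib=-|b|$, we get
\[
\ell(0)\ge-2(w+K\lambda)+q\ell(w)\ge Nw-2K\lambda-c_N .
\]
Thus $\rho+|b|\le(1+2/N)K\lambda+(c_N+\ell(0))/N$. This bounds $(b,\rho)$, and a large $N$
gives the claim on $\hb$. Projecting $f$ onto the span of the $k(\cdot,x_i)$ preserves
feasibility and the objective. The minimization therefore reduces to a compact set, and the
minimum is attained.

(2) Put $h_\alpha=\sum_i\alpha_iy_ik(\cdot,x_i)$. Problem \eqref{eq:dual} amounts to minimizing
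$D(\alpha)=\frac1m\sum_i\ell^*(m\alpha_i)+\lambda\|h_\alpha\|_\Hcal$ over $\alpha\ge0$ with
$\sum_i\alpha_i=2$ and $\sum_i\alpha_iy_i=0$, where $h_\alpha=f_p-f_n$. For such $\alpha$, the
Fenchel--Young and Cauchy--Schwarz inequalities give
\[
\hR(\hg,\hrho)\ge-\frac1m\sum_i\ell^*(m\alpha_i)-\langle\hf,h_\alpha\rangle_\Hcal\ge-D(\alpha).
\]
The first-order condition for \eqref{eq:primal} provides subgradients
$m\alpha_i\in\partial\ell(\hrho-y_i\hg(x_i))$ such that $\alpha$ is feasible and $\hf$ maximizes
$\langle\cdot,h_\alpha\rangle_\Hcal$ on the ball. For this $\alpha$ both inequalities are
equalities. Hence $\min D=-\hR(\hg,\hrho)$, and both are equalities for every minimizer of
$D$. \qed

\section{Proofs of Lemmas in Section \ref{sec:loss}}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:value}}
This is the usual approximation argument for universal kernels; cf.\ \cite{Steinwart05}.
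Take $(g,\rho)$ with $\Rcal(g,\rho)<r$. By \eqref{eq:clip}, we may assume that $|g|\le M$ for
some $M$. On functions bounded by $M+1$, the map $\Rcal(\cdot,\rho)$ is Lipschitz in the
$L_1(P)$ norm, since $\ell$ is Lipschitz on bounded intervals. Approximate $g$ in $L_1(P)$ by a
continuous function, clip this function at $M$, and approximate the result uniformly from
$\Hcal$. We obtain $f_0\in\Hcal$ with $\Rcal(f_0,\rho)<r$. Once $\lambda\ge\|f_0\|_\Hcal$, we
have $\hR(\hg,\hrho)\le\hR(f_0,\rho)$, and the right-hand side converges to $\Rcal(f_0,\rho)$
by the law of large numbers. \qed

\subsection{Proof of Lemma \ref{lem:transfer}}
Let $z_i=(x_i,y_i)$, and let $\sigma_i$ be independent uniform signs, independent of $T_1$. Let
$a$ range over a uniformly bounded set of continuous functions on $\Xcal\times\{+1,-1\}$, and
let $\phi$ be $\kappa$-Lipschitz on an interval containing their values. We use the
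symmetrization and contraction inequalities \cite{LT91,MZ03},
\begin{align}
\Ebb\sup_a\sum_i\big(\Ebb[a(z_i)]-a(z_i)\big)&\le2\,\Ebb\sup_a\sum_i\sigma_ia(z_i),
\label{eq:sym}\\
\Ebb\sup_a\sum_i\sigma_i\phi(a(z_i))&\le\kappa\,\Ebb\sup_a\sum_i\sigma_ia(z_i).
\label{eq:con}
\end{align}
The suprema are measurable by separability.\footnote{The standard proofs are short. For
\eqref{eq:sym}, replace $\Ebb[a(z_i)]$ by $a(z_i')$ for an independent copy $z_i'$, using
Jensen's inequality. Then swap $z_i$ and $z_i'$ when $\sigma_i=-1$, and split the supremum.
For \eqref{eq:con}, fix everything except $\sigma_i$, and let $c(a)$ be the sum of the other
terms. The average over $\sigma_i$ is
$\frac12\sup_{a,a'}\{c(a)+c(a')+\phi(a(z_i))-\phi(a'(z_i))\}
\le\frac12\sup_{a,a'}\{c(a)+c(a')+\kappa|a(z_i)-a'(z_i)|\}$.
By symmetry in $a,a'$ the absolute value can be dropped, which replaces $\phi(a(z_i))$ by
$\kappa a(z_i)$. Repeat for each $i$.}

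Define $Z=\sup\{\Rcal([g]_M,\rho)-\hR([g]_M,\rho):g\in\Gcal,\,|\rho|\le B\}$. Taking $g=0$ shows
that $Z\ge0$, and \eqref{eq:clip} gives the inequality in the lemma. In the supremum we may
restrict $g=f+b$ to $|b|\le M+K\lambda$, because a larger bias produces the same constant
function $[g]_M=\pm M$. Apply \eqref{eq:sym}, then \eqref{eq:con} with $\phi=\ell$, and then
\eqref{eq:con} with $\phi(u)=-[u]_M$:
\begin{align*}
\Ebb[Z]&\le\frac{2\kappa}m\,\Ebb\sup_{f,b,\rho}\sum_i\sigma_i\big(\rho-[y_i(f(x_i)+b)]_M\big)\\
&\le\frac{2\kappa}m\,\Ebb\Big[B\Big|\sum_i\sigma_i\Big|+(M+K\lambda)\Big|\sum_i\sigma_iy_i\Big|
+\lambda\Big\|\sum_i\sigma_iy_ik(\cdot,x_i)\Big\|_\Hcal\Big].
\end{align*}
The three sums have second moments at most $m$, $m$ and $K^2m$. Hence
$\Ebb[Z]\le2\kappa(B+M+2K\lambda)/\sqrt m$. \qed

\subsection{Proof of Lemma \ref{lem:margin}}
By superlinearity, choose $B>\ell(0)/2$ with $2B+\ell(0)+1\le\eps\,\ell(B)$. We work on the
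event \eqref{eq:transfer} with $\delta=1$. By \eqref{eq:origin}, $\hrho\ge-B$. If $\hrho>B$, put
$t=B/\hrho\in(0,1)$. Then $t\hg\in\Gcal$, and $(t\hg,B)$ lies on the segment from the origin to
$(\hg,\hrho)$. Convexity and \eqref{eq:origin} give $\hR(t\hg,B)\le\ell(0)$. Since $[t\hg]_M$
has the same error rate as $\hg$, \eqref{eq:markov} and \eqref{eq:transfer} yield
\[
-2B+\Ecal(\hg)\,\ell(B)\le\Rcal([t\hg]_M,B)\le\ell(0)+1 .
\]
Therefore $\Ecal(\hg)\le\eps$. \qed

\section{Proof of Theorem \ref{thm:loss}}\label{app:loss}
Since $\Ecal^*>0$ and $\ell$ is superlinear, \eqref{eq:markov} shows that $\Rcal^*$ is finite.
Superlinearity and the growth condition give $\lambda=o(\sqrt m)$, so Lemma \ref{lem:margin}
with $\eps<\Ecal^*$ yields $|\hrho|\le B$ with high probability. For large $m$, apply
Lemma \ref{lem:transfer} with
\[
M=(K+C)\lambda,\qquad\kappa=\frac{\ell((K+2C)\lambda)}{C\lambda-B}.
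\]
Then $\tau(B-M)\to0$ and $\Ebb[Z]=O(\ell((K+2C)\lambda)/\sqrt m)\to0$. With high probability
$[\hg]_M=\hg$, and so
$\Rcal^*\le\Rcal(\hg,\hrho)\le\hR(\hg,\hrho)+\tau(B-M)+Z$.
The claim follows from Lemma \ref{lem:value}. \qed

\section{Proofs of Lemma \ref{lem:calibration} and Theorem \ref{thm:bayes}}\label{app:bayes}

\subsection{Proof of Lemma \ref{lem:calibration}}
Write $\Ebb[y|x]=\theta(x)s(x)$ with $\theta\in[0,1]$ and $s=\sign\Ebb[y|x]$. For $g\in L_0$,
let $A=\{x:\sign g(x)\ne s(x)\}$, so that $\Ecal(\sign g)-\Ecal^*=\Ebb[\theta\,\ind{x\in A}]$.
On $A$ we have $sg\le0$, and Jensen's inequality gives
\[
\Ebb[\ell(\rho-yg(x))\mid x]\ge\ell(\rho-\theta sg)\ge\ell(\rho).
\]
Replace $g$ by $ts$ on $A$, where $t>0$. The conditional loss on $A$ becomes
$\ell(\rho)+S_t(\rho)-\theta D_t(\rho)$, with
\[
S_t(\rho)=\frac{\ell(\rho+t)+\ell(\rho-t)}2-\ell(\rho)\ge0,\qquad
D_t(\rho)=\frac{\ell(\rho+t)-\ell(\rho-t)}2\ge0 .
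\]
The value of $\Rcal$ at the modified function is at least $\Rcal^*$. Hence
\begin{equation}\label{eq:perturb}
\Rcal^*\le\Rcal(g,\rho)+S_t(\rho)-D_t(\rho)\big(\Ecal(\sign g)-\Ecal^*\big).
\end{equation}

If the lemma fails, there are $(g_n,\rho_n)$ with $\Rcal(g_n,\rho_n)\to\Rcal^*$ and
$\Ecal(\sign g_n)>\Ecal^*+\eps$. By \eqref{eq:markov}, $-2\rho_n+\eps\,\ell(\rho_n)$ is bounded
above, so $(\rho_n)$ is bounded. Pass to a subsequence with $\rho_n\to\rho$. Then
$-2\rho\le\Rcal^*\le\ell(0)$, so $\Rcal^*$ is finite and Assumption \ref{as:derivative} applies
at $\rho$. In the limit, \eqref{eq:perturb} gives $\eps D_t(\rho)\le S_t(\rho)$ for every $t>0$.
Dividing by $t$ and letting $t\downarrow0$, we get $\eps\,\ell'(\rho)\le0$, a contradiction.
\qed

\subsection{Proof of Theorem \ref{thm:bayes}}
Fix $\eps>0$, and take $r$ from Lemma \ref{lem:calibration}. We claim that, with high
probability,
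\begin{equation}\label{eq:sign}
\Ecal(\sign\hg)\le\Ecal^*+\eps .
\end{equation}
In case (b) this is immediate. In case (a), take $B$ from Lemma \ref{lem:margin} and
$\delta>0$ with $r-\delta>\Rcal^*$. By Lemma \ref{lem:margin}, \eqref{eq:transfer} and
Lemma \ref{lem:value}, with high probability either $\Ecal(\hg)\le\eps$ or
\[
\Rcal([\hg]_M,\hrho)\le\hR(\hg,\hrho)+\delta<r .
\]
Both alternatives imply \eqref{eq:sign}, the second because $\sign[\hg]_M=\sign\hg$.

Step 2 is treated essentially as in \cite{KTS12}. We use the Dvoretzky--Kiefer--Wolfowitz
inequality \cite{Massart90}: the empirical distribution function $F_n$ of $n$ i.i.d.\ variables
with distribution function $F$ satisfies $P(\|F_n-F\|_\infty>\eps)\le2e^{-2n\eps^2}$. The
variables may take the value $+\infty$, as one sees by applying $\arctan$.
Condition on $T_1$. Let $V_\pm=\pm\hf(x)$ if $y=\pm1$, and $V_\pm=+\infty$ otherwise. Then
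\[
\Ecal(\hf+b)=P(V_+\le-b)+P(V_-\le b),
\]
and the same identity holds empirically on $T_2$. With probability at least
$1-4e^{-2m_2\eps^2}$, we thus have
$\sup_b|\widehat\Ecal_{T_2}(\hf+b)-\Ecal(\hf+b)|\le2\eps$, and consequently
\[
\Ecal(\hf+\widetilde b)\le\inf_b\Ecal(\hf+b)+4\eps
\le\lim_{t\downarrow0}\Ecal(\hg+t)+4\eps=\Ecal(\sign\hg)+4\eps .
\]
Together with \eqref{eq:sign}, this gives
$\Ecal^*\le\Ecal(\hf+\widetilde b)\le\Ecal^*+5\eps$ with probability tending to one as
$m,m_2\to\infty$. \qed

\end{document}
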